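# The Optimal Noise for Certified Unlearning by Model Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Model clipping (Koloskova et al., 2025) certifies unlearning for arbitrary losses by fine-tuning on the retained data, clipping each iterate to radius $C$, and adding noise. At fixed $\varepsilon$, its known analysis needs total variance of order $C^2\log(1/\delta)$, however many iterations are used. We determine how far this can be reduced. With $T$ iterations in dimension $d$, the least total variance per coordinate is
$$\Theta\Big(C^2\min\{d,\log(1/\delta)\}^{1/(2^T-1)}\Big).$$
The lower bound holds for every additive noise process, including non-Gaussian noise correlated across iterations, and for every certifying algorithm. We also find the optimal dependence on $\varepsilon$ and, in high dimension as $\delta\to0$, the exact leading constant. At a fixed noise level in high dimension, $\log_2\log_2\log(1/\delta)+O(1)$ iterations are necessary and sufficient, in place of $O(\log(1/\delta))$. Pure unlearning takes $\log_2\log_2 d+O(1)$ iterations.

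## 1 Introduction

Certified unlearning asks that a model, once updated after a deletion request, be statistically close to a model that never saw the deleted data. Most certificates depend on convexity or on a known smoothness constant, and neither is available for neural networks.

Koloskova et al. (2025) avoid these assumptions by noisy fine-tuning with clipping. In their analysis of *model clipping*, each iteration multiplies $\delta$ by a fixed contraction coefficient. This lowers the noise per iteration. At fixed $\varepsilon$, however, the variances still sum to the order needed for a single perturbation of the trained model. They give no lower bound, so it is unclear whether this cost comes from the analysis, from the choice of independent Gaussian noise, or from the method.

We show that it comes from the analysis, and we find the true cost. Our contributions are the following.

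- **A better guarantee.** Let $m=\min\{d,\log(\varepsilon/\delta)\}$. At fixed $\varepsilon$, one, two and three iterations need total variance $O(m)$, $O(m^{1/3})$ and $O(m^{1/7})$, and so on. The case $\delta=0$ is included.
- **Matching lower bounds.** No additive noise improves on this by more than a constant factor. The bounds match simultaneously in $T$, $d$, $\varepsilon$ and $\delta$. At fixed $\varepsilon$, the hard instance can use the same loss in every iteration.
- **The exact constant.** For fixed $T$ and $\varepsilon$, small $\delta$ and large $d$, independent Gaussians whose variance halves at each iteration are optimal up to a factor $1+o(1)$.

### 1.1 Related Work

**Amplification by post-processing.** The guarantee of Koloskova et al. (2025, Theorem 4.2) rests on linear contraction of the hockey-stick divergence (Balle et al., 2019; Asoodeh et al., 2020). Balle et al. also prove a nonlinear one-step inequality. Zamanlooy et al. (2024) and Nuradha et al. (2025; 2026) develop it for mixing times and for channels with a given local privacy guarantee. This is the closest work to our upper bound, whose Gaussian case could also be approached by iterating that inequality. Randomized post-processing is also known to turn approximate privacy into pure privacy (Lin et al., 2025). To our knowledge, neither the trade-off above nor a multi-step lower bound over all noise processes was known.

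**Optimal noise.** For $T=1$, the rate $m/\varepsilon^2$ is familiar from differential privacy (Hardt and Talwar, 2010; Steinke and Ullman, 2016). Dong et al. (2021) and Wei et al. (2026) prove forms of optimality for a single Gaussian perturbation in high dimension. Our setting has arbitrary nonlinear maps between several dependent perturbations.

**Certified unlearning.** Sarmasarkar et al. (2026) audit model clipping against its original certificate. Dolgova and Stich (2026) point out that certificates covering all initializations limit the possible advantage over retraining. That limitation also applies here. Our subject is the noise that such a certificate requires.

**Borrowed techniques.** Our upper bound tracks the projective oscillation of Birkhoff (1957), using a gradient estimate whose Gaussian form is due to Hamilton (1993). Our lower bounds use one-bit relays (as in Polyanskiy and Wu, 2016), rare observations with large likelihood ratio (Hellman and Cover, 1970), and cones around a signal direction (Shannon, 1959). Annamalai (2024) earlier designed non-convex losses that store test outcomes in the model.

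## 2 Problem Statement

A training algorithm $\mathcal A$ maps a dataset $\mathcal D$ to a model in $\mathbb R^d$, and a request names a forget set $\mathcal D_f\subset\mathcal D$. We use the definition of Koloskova et al. (2025), stated for events.

**Definition 2.1 ($(\varepsilon,\delta)$-unlearning).** An algorithm $\mathcal U$ achieves $(\varepsilon,\delta)$-unlearning for $\mathcal A$ if some certifying algorithm $\bar{\mathcal A}$ has the following property. For all $\mathcal D_f\subset\mathcal D$, the laws $P$ of $\mathcal U(\mathcal A(\mathcal D),\mathcal D,\mathcal D_f)$ and $R$ of $\bar{\mathcal A}(\mathcal D\setminus\mathcal D_f)$ satisfy, for every Borel set $E$,
$$P(E)\le e^\varepsilon R(E)+\delta,\qquad R(E)\le e^\varepsilon P(E)+\delta .$$

Fix $C,\gamma>0$ and $\lambda\ge0$, and let $\Pi_C$ be the projection onto the Euclidean ball of radius $C$. Model clipping starts at $x_0=\mathcal A(\mathcal D)$ and outputs $x_T$, where
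$$x_t=\Pi_C\big(x_{t-1}-\gamma(\nabla f_t(x_{t-1})+\lambda x_{t-1})\big)+\xi_t. \tag{1}$$
Here $f_t$ is the loss on the $t$-th batch of retained data. An initial clip-and-perturb step, if used, counts as one iteration.

A *noise process* is any random vector $(\xi_1,\dots,\xi_T)$ independent of the data, the trained model and the batches. Its variances and total variance are
$$\sigma_t^2=\tfrac1d\,\mathbb E\|\xi_t\|^2,\qquad V=\textstyle\sum_{t=1}^T\sigma_t^2 .$$

**Definition 2.2 (Valid noise).** A noise process is *valid* if (1), with batches read in a fixed order, achieves $(\varepsilon,\delta)$-unlearning for every training algorithm and every differentiable loss. Let $V^\star$ be the infimum of $V$ over valid processes.

Throughout, $d\ge3$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/10$. We put
$$m=\min\{d,\log(\varepsilon/\delta)\},$$
so that $m>2$, and $m=d$ when $\delta=0$.

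**Baselines.** Output perturbation corresponds to $T=1$ and uses variance $O(C^2m/\varepsilon^2)$. For independent Gaussian noise, the analysis of Koloskova et al. requires $\prod_t\theta_\varepsilon(2C/\sigma_t)\le\delta$. Here $\theta_\varepsilon(r)$ is the hockey-stick divergence between unit Gaussians at distance $r$. At fixed $\varepsilon$ we have $\log(1/\theta_\varepsilon(r))=O(r^{-2})$ uniformly in $r$, so this condition forces $V=\Omega(C^2\log(1/\delta))$ for every $T$.

## 3 Algorithm

We keep iteration (1) and choose only the noise.

**Noise law.** The $\xi_t$ are independent *$\ell_2$-Laplace* vectors (Hardt and Talwar, 2010; Chaudhuri et al., 2011). Their density is proportional to $\exp(-\sqrt{d+1}\,\|y\|/\sigma_t)$, which gives variance $\sigma_t^2$. If $d\ge\log(\varepsilon/\delta)$, Gaussian noise can be used instead.

**Noise schedule.** For integers $j\ge0$ and $k\ge1$, define
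$$\alpha_{j,k}=\frac j2+1-2^{-k},\qquad W_{j,k}=\bigg(\frac{m^{2^{-k}}}{\varepsilon}\bigg)^{1/\alpha_{j,k}} .$$
Call $(j,k)$ *admissible* if $j+k\le T$. The schedule has $j$ iterations of constant variance, followed by $k$ iterations in which the variance halves:
$$\sigma_t^2=16\,W_{j,k}C^2\quad(t\le j),\qquad \sigma_{j+i}^2=64\cdot2^{-i}\,W_{j,k}C^2\quad(1\le i\le k). \tag{2}$$
Later iterations need no noise.

## 4 Theoretical Analysis

We state the guarantee of (2), show that it is optimal, and compare it with earlier bounds. The proofs are in Appendix A. The letter $c$ denotes a positive absolute constant, which we have not optimized.

### 4.1 Unlearning Guarantees

**Theorem 4.1 (Upper bound).** *Let $(j,k)$ be admissible. Independent $\ell_2$-Laplace noise with variances at least those in (2) is valid. So is Gaussian noise if $d\ge\log(\varepsilon/\delta)$. The guarantee also holds for randomly sampled batches. Schedule (2) satisfies*
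$$V\le64(j+1)W_{j,k}C^2,\qquad \max_t\sigma_t^2\le32\,W_{j,k}C^2 .$$

The proof runs backward in time. Take the probability of an output event, add $\delta/(e^\varepsilon-1)$, and let $L$ measure how much the logarithm of this sum depends on the current iterate. Moving back one iteration replaces $L$ by at most $(4C/\sigma_t)\min\{L,\sqrt L,\sqrt d\}$. The last $k$ iterations take repeated square roots, and the first $j$ contract linearly.

For example, let $d\le2^{31}$, $\varepsilon=1$ and $\delta=0$. Then $W_{0,5}\le2$, so five iterations give pure unlearning with $V\le128C^2$. One iteration needs variance of order $dC^2$.

### 4.2 Lower Bounds

The first lower bound gives every retained example the same loss. It therefore applies to full-batch gradients and to every way of sampling batches.

**Theorem 4.2 (One loss).** *Suppose a noise process gives $(\varepsilon,\delta)$-unlearning for every training algorithm whenever $f_1=\dots=f_T$ is a compactly supported $C^\infty$ function. Then both $V$ and $C^2+\max_t\sigma_t^2$ are at least*
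$$c\,C^2\,m^{1/(2^T-1)} .$$

The intuition is that the loss can record a rare event in the model. Suppose the event has probability $e^{-L}$. At the next iteration, the record must be read with false-alarm odds below $e^{-L}$. Under Gaussian noise, this requires a threshold about $\sigma L/C$ standard deviations out. The record therefore survives as an event of probability $e^{-L'}$, with $L'\approx\sigma^2L^2/C^2$. The certificate fails as long as this probability is well above $\delta$.

For general noise, tail probabilities are uncontrolled, and conditioning on one rare event can change the law of all the other noise vectors. We therefore test membership in a randomly oriented *pencil*, a cylinder with a conical tip. Whatever the noise vector, the acceptance probabilities of this test are controlled by a Student distribution with $d-1$ degrees of freedom. Its tail is Gaussian-like up to about $\sqrt d$, which is how $d$ enters $m$.

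When the batches may have different losses, we match Theorem 4.1 in every parameter.

**Theorem 4.3 (All parameters).** *Every valid noise process satisfies*
$$V\ge c\,C^2\min_{j,k}\,(j+1)W_{j,k},\qquad C^2+\max_t\sigma_t^2\ge c\,C^2\min_{j,k}W_{j,k},$$
*where the minima range over admissible pairs. Hence $V^\star=\Theta\big(C^2\min_{j,k}(j+1)W_{j,k}\big)$, with absolute constants.*

In high dimension the constant can be identified.

**Theorem 4.4 (Exact constant).** *Fix $T$ and $\varepsilon$. If $\delta\to0$ and $d/\log(1/\delta)\to\infty$, then*
$$V^\star=(1+o(1))\;32\,(1-2^{-T})\,C^2\left(\frac{\log(1/\delta)}{2^T(2\varepsilon)^{2^T}}\right)^{1/(2^T-1)} .$$
*This is attained by independent Gaussians with $\sigma_t^2\propto2^{-t}$.*

**Corollary 4.5.**

1. *At fixed $\varepsilon$, $V^\star=\Theta(C^2m^{1/(2^T-1)})$, uniformly in $T$, $d$ and $\delta$.*
2. *The least total variance over all $T$ is $\Theta(C^2\log(e/\varepsilon))$, for every $d$ and $\delta$.*
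3. *Fix $\varepsilon$ and $\sigma/C>0$. The least $T$ admitting a valid process with all $\sigma_t\le\sigma$ is $\log_2\log_2m+O(1)$. If $d\ge\log(\varepsilon/\delta)$, independent $\mathcal N(0,\sigma^2I_d)$ noise attains it.*

### 4.3 Theoretical Comparison

| Method | Iterations | Total variance | Allows $\delta=0$ |
|---|---|---|---|
| Output perturbation | $1$ | $m$ | yes |
| Model clipping, original analysis | any $T$ | $\log(1/\delta)$ | no |
| Model clipping, Theorem 4.1 | $T$ | $m^{1/(2^T-1)}$ | yes |
| Lower bound, Theorem 4.2 | $T$ | $m^{1/(2^T-1)}$ | yes |

*Table 1. Orders of magnitude at fixed $\varepsilon$, in units of $C^2$.*

**Model clipping.** Part 3 of Corollary 4.5 concerns the original algorithm with its original noise. In high dimension, its iteration count falls from logarithmic to triply logarithmic in $1/\delta$. No other noise at the same level saves more than $O(1)$ further iterations.

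**Gradient clipping.** The other method of Koloskova et al. clips the model once, to radius $C_0$, and then clips only gradients. Let $\rho=1-\gamma\lambda\in(0,1]$. On the zero loss it outputs $\rho^T\Pi_{C_0}(x_0)+\sum_t\rho^{T-t}\xi_t$. This is one perturbation at radius $\rho^TC_0$, with variance at most $TV$ by Cauchy–Schwarz. The one-iteration case of Theorem 4.3 gives
$$TV\ge c\,\rho^{2T}C_0^2\,m/\varepsilon^2 .$$
At fixed $\rho$ and $V/C_0^2$, gradient clipping thus needs $\Omega(\log m)$ iterations under any noise process. Model clipping reaches constant total variance in $O(\log\log m)$.

## 5 Conclusion and Future Work

We have determined the least additive noise with which model clipping certifies unlearning in a given number of iterations. Each additional iteration roughly takes a square root of the cost in $\delta$ and $d$, and no noise process does better.

The results have three limitations. They concern certificates and make no claim about accuracy. The hard losses have no uniform smoothness bound, and those of Theorems 4.3 and 4.4 use a fixed batch order. Finally, noise that depends on the current iterate is not covered. The optimal trade-off for such noise, and the dependence on small $\varepsilon$ for a single loss, are left open.

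## A Proofs

By rescaling, take $C=1$. Let $Z$ denote one coordinate of a uniform unit vector in $\mathbb R^d$. Its even moments are at most those of $\mathcal N(0,1/d)$, so
$$\mathbb Ee^{sZ}\le e^{s^2/(2d)}\qquad(s\in\mathbb R). \tag{3}$$

### A.1 Theorem 4.1: Upper Bound

**Preliminaries.** For a bounded nonzero function $F\ge0$, let $\operatorname{osc}F=\log(\sup F/\inf F)\in[0,\infty]$.

**Lemma A.1.** *Let $F\ge0$ be bounded, measurable and not zero almost everywhere. Put $L=\operatorname{osc}F$ and $G(z)=\mathbb EF(z+\xi)$, where $\xi$ has variance $\sigma^2$. Then*
$$\|\nabla\log G\|\le\begin{cases}\frac2\sigma\min\{L,\sqrt L,\sqrt d\}&\text{for $\ell_2$-Laplace noise,}\\[2pt] \frac{\sqrt2}\sigma\min\{L,\sqrt L\}&\text{for Gaussian noise.}\end{cases}$$

*Proof.* Fix $z$. Let $Y=F(z+\xi)/G(z)$, which has mean one, and let $H=\mathbb E[Y\log Y]$. Since $Y\le e^L$, we have $H\le L$. If $L\le1$, then $Y$ lies in an interval of length $e^L-1\le2L$, so $H\le\operatorname{Var}Y\le L^2$. Thus $H\le\min\{L,L^2\}$.

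For $\ell_2$-Laplace noise and a unit vector $u$, differentiating the density gives
$$\langle u,\nabla\log G(z)\rangle=\frac{\sqrt{d+1}}{\sigma}\,\mathbb E[YZ],\qquad Z=\langle u,\xi/\|\xi\|\rangle .$$
The Donsker–Varadhan inequality and (3) give $s\,\mathbb E[YZ]\le H+s^2/(2d)$ for all $s>0$. Hence $\mathbb E[YZ]\le\sqrt{2H/d}$. Also $\mathbb E[YZ]\le1$, and the first bound follows.

For Gaussian noise the derivative is $\sigma^{-2}\mathbb E[Y\langle u,\xi\rangle]$. The same argument bounds it by $\sqrt{2H}/\sigma$. ∎

**Main proof.** Condition on the batch sequence. Iterations after $j+k$ are post-processing, so assume $T=j+k$. Write $W=W_{j,k}$.

Lebesgue-null output events have probability zero, so fix a Borel set $E$ of positive measure. Put
$$b=\frac{\delta}{e^\varepsilon-1},\qquad F_t(x)=b+\Pr[x_T\in E\mid x_t=x],\qquad L_t=\operatorname{osc}F_t .$$
Then $L_T\le\log(1+1/b)\le2\log(\varepsilon/\delta)$, so $\min\{L_T,d\}\le2m$.

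The function $F_{t-1}$ is $z\mapsto\mathbb EF_t(z+\xi_t)$ composed with a map into the unit ball. The ball has diameter $2$, so Lemma A.1 gives
$$L_{t-1}\le\frac4{\sigma_t}\min\{L_t,\sqrt{L_t},\sqrt d\}. \tag{4}$$
For $1\le i\le k$, (2) and (4) imply
$$\big(2^{-(i-1)}WL_{j+i-1}\big)^2\le2^{-i}W\min\{L_{j+i},d\}.$$
At $i=k$ the right side is at most $Wm$. Iterating gives $WL_j\le(Wm)^{2^{-k}}$. For $t\le j$, (4) gives $L_{t-1}\le W^{-1/2}L_t$. Therefore
$$L_0\le m^{2^{-k}}W^{-\alpha_{j,k}}=\varepsilon .$$
In the Gaussian case $L_T\le2m$ by assumption, so the term $\sqrt d$ is not needed.

The output laws $P,Q$ from any two initial models thus satisfy $P(E)+b\le e^\varepsilon(Q(E)+b)$, that is, $P(E)\le e^\varepsilon Q(E)+\delta$. Let $\bar{\mathcal A}$ run (1) from $\mathcal A(\mathcal D\setminus\mathcal D_f)$, and average over the initial models and the batches. The variance bounds follow from (2). ∎

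### A.2 Theorem 4.2: One Loss

**Preliminaries.** A *relay* consists of two points $z,z'$ in the unit ball, Borel maps $h_2,\dots,h_T$ taking finitely many values in that ball, and a Borel set $E$. It defines the chain
$$y_1=z+\xi_1,\qquad y_t=h_t(y_{t-1})+\xi_t,$$
and the chain $y'_t$ obtained by replacing $z$ with $z'$. Write $P=\Pr[y_T\in E]$ and $Q=\Pr[y'_T\in E]$. We call $y_t-\xi_t$ the *center* at time $t$.

**Lemma A.2.** *For valid noise, every relay satisfies*
$$P\le e^{2\varepsilon}Q+(1+e^\varepsilon)\delta, \tag{5}$$
*and consequently*
$$P-Q\le7\varepsilon Q+7\delta\le7\varepsilon(Q+e^{-m}). \tag{6}$$
*Under the hypothesis of Theorem 4.2, the same holds for relays with $h_2=\dots=h_T$.*

*Proof.* Let $\mu$ be the sum of the laws of all $y_t$ and $y'_t$, and fix $\eta>0$. For each $t$, use inner regularity to choose a compact subset of each level set of $h_t$, so that their union misses $\mu$-mass at most $\eta/T$. Label each subset by the value of $h_t$ on it. Choose distinct points $x_0,x_0'$ outside all these compact sets, and add them as singletons labeled $z,z'$.

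For each $t$, the labeled sets are disjoint and compact. So there is a compactly supported $C^\infty$ function $f_t$ that equals
$$\frac1\gamma\Big(\frac{1-\gamma\lambda}2\|x\|^2-\langle a,x\rangle\Big)$$
near each set with label $a$. On that set, $x-\gamma(\nabla f_t(x)+\lambda x)=a$. For $f_1$, only the two singletons matter. If all $h_t$ coincide, one function serves for every $t$. With these losses, the runs of (1) from $x_0$ and $x_0'$ each agree with the corresponding relay chain with probability at least $1-\eta$.

Take a retained set with these batch losses. Form two datasets by adding one of two different forget examples, and let $\mathcal A$ return $x_0$ on the first and $x_0'$ on the second. Definition 2.1 compares both outputs with the same law. Chaining the two comparisons and letting $\eta\to0$ proves (5). For (6), use $e^{2\varepsilon}-1\le7\varepsilon$ and $\delta\le\varepsilon e^{-m}$. ∎

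From now on we use only (5) and (6). They are linear in $P$ and $Q$, so they also hold for relays drawn at random, independently of the noise.

They also survive subtracting one fixed vector from every $\xi_t$, since the maps and $E$ can be translated. This vector can be arbitrarily small and an atom of no $\xi_t$. Our bounds are continuous in the variances, so we may assume that every $\xi_t$ is nonzero almost surely. We also assume $V<\infty$, as otherwise there is nothing to prove.

Let $n=d-1$. Let $\varphi(x)=c_n(1+x^2/n)^{-(n+1)/2}$ be the Student density and $S(x)=\int_x^\infty\varphi$. For $x>0$,
$$\frac{\varphi(x)}{S(x)}\ge\frac{(n-1)x}{n+x^2},\qquad S(x)\ge\exp\Big(-\frac32-\frac{n+1}{2n}(x+1)^2\Big). \tag{7}$$
The first bound follows from $xS(x)\le\int_x^\infty s\varphi(s)\,ds=\frac{n+x^2}{n-1}\varphi(x)$. The second follows from $S(x)\ge\varphi(x+1)$ and $1/c_n\le\int(1+s^2/2)^{-1}ds<e^{3/2}$.

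For a unit vector $u$, write $y^\perp=y-\langle u,y\rangle u$. For $\tau,w>0$, define the pencil
$$K(u,\tau,w)=\big\{y:\ \|y^\perp\|\le w\sqrt n,\ \ \sqrt n\,\langle u,y\rangle\ge\tau\|y^\perp\|\big\}.$$

**Lemma A.3.** *Let $u$ be a uniform unit vector, $K=K(u,\tau,w)$ and $a>0$. Then $au+K\subset K$. Moreover, for each fixed $y$:*

1. *if $y\ne0$, then $\Pr[y\in K]\le S(\tau)$, with equality when $\|y\|\le w\sqrt n$;*
2. $\Pr[y\in au+K]\le S(\tau+a/w)$.

*Proof.* The inclusion is immediate. For $y\ne0$, the ratio $\sqrt n\langle u,y\rangle/\|y^\perp\|$ has density $\varphi$, which gives part 1. If $y\in au+K$, then $y\ne0$ and $\|y^\perp\|\le w\sqrt n$. Hence
$$\sqrt n\langle u,y\rangle\ge a\sqrt n+\tau\|y^\perp\|\ge(\tau+a/w)\|y^\perp\|,$$
which gives part 2. ∎

Fix any $U\ge1+\max_t\sigma_t^2$, and put $M_k=(Um)^{2^{-k}}$.

**Lemma A.4.** *Suppose $1\le k\le T$ and $M_k\ge1200\sqrt U$. There are $\tau_i,w_i>0$ for $1\le i\le k$ such that, with*
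$$S_i=S(\tau_i),\qquad r_i=S(\tau_i+1/w_i)/S_i,\qquad \Gamma=S_1\cdots S_k,$$
*the following hold:*

1. $r_1\le\exp(-M_k/(34000U))$;
2. $r_i\le e^{-10(i-1)}S_1\cdots S_{i-1}$ *for $i\ge2$;*
3. $e^{-m}\le e^{-10}\,\Gamma$;
4. *the event $\mathcal G=\{\|\xi_{T-k+i}\|\le w_i\sqrt n\text{ for all }i\le k\}$ has probability at least $1/2$.*

*Proof.* Set
$$w_i^2=2^{i+2}U,\qquad \tau_1=\frac{M_k}{1200\sqrt U}\ge1,\qquad \tau_i=200\,w_i\tau_{i-1}^2 .$$
Markov's inequality bounds the failure probability in part 4 by $\frac dn\sum_i2^{-i-2}<\frac12$.

The numbers $g_i=400w_i\tau_i$ satisfy $g_i=g_{i-1}^2$ and $g_1\le M_k$. Hence $g_k^2\le Um$, and in particular
$$20\tau_k^2\le m\le d .$$
Every $x\in[\tau_i,\tau_i+1]$ thus has $x^2\le n$. By (7), $\varphi/S\ge\tau_i/10$ on this interval, so $r_i\le e^{-\tau_i/(10w_i)}$. For $i=1$ this gives part 1. For $i\ge2$ it gives $r_i\le e^{-20\tau_{i-1}^2}$.

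The second bound in (7) gives $S_i\ge e^{-5\tau_i^2}$. Since $\tau_i\ge2\tau_{i-1}$, we have $S_1\cdots S_i\ge e^{-10\tau_i^2}$ and $\tau_i^2\ge i$. Parts 2 and 3 follow. ∎

**Main proof.** We first show that
$$V\ge1/30. \tag{8}$$
Some coordinate vector $u$ has $\sum_t\mathbb E\langle u,\xi_t\rangle^2\le V$. Let $E=\{y:\langle u,y\rangle>0\}$. Let every $h_t$ equal $u$ on $E$ and $-u$ elsewhere, and take $z=u$, $z'=-u$. With probability at least $1-V$, all $|\langle u,\xi_t\rangle|<1$, and then neither chain changes sides. So $P\ge1-V$ and $Q\le V$. Now (6) gives $1-2V\le7V+0.7$, which is (8).

Next we show that
$$M_T<1200^2\,U. \tag{9}$$
Suppose not, and apply Lemma A.4 with $k=T$. Then $r_1\le e^{-42}$.

*The relay.* Draw independent uniform unit vectors $u_1,\dots,u_T$, which are almost surely distinct. Put $K_l=K(u_l,\tau_l,w_l)$ and $A_l=u_l+K_l$. Let $\nu(y)$ be the largest $l$ with $y\in A_l$, or $0$ if there is none. Use the single map
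$$h(y)=\begin{cases}u_{\nu(y)+1}&\text{if }1\le\nu(y)<T,\\0&\text{otherwise,}\end{cases}$$
with $z=u_1$, $z'=0$ and $E=A_T$.

*Exceptional events.* Let $I_t=\{\xi_t\in K_t\}$. Let $J_l$ be the event that $a+\xi_t\in A_l$ for some $t\le l$ and some
$$a\in\{0\}\cup\{u_i:\ i\le\min(2l,T),\ i\ne l\}.$$
There are at most $2l^2$ such vectors $a+\xi_t$, and none depends on $u_l$. Given the noise and the other directions, Lemma A.3 bounds the probability of $J_l$ by $2l^2r_lS_l$. Given the noise, the events $I_t$ are independent and have probabilities at most $S_t$, with equality on $\mathcal G$.

Thus $\Pr[\bigcap_tI_t]\ge\Gamma/2$. Moreover, the event $\mathcal J=\bigcup_l\big(J_l\cap\bigcap_{t>l}I_t\big)$ satisfies
$$\Pr[\mathcal J]\le\Gamma\sum_l\frac{2l^2r_l}{S_1\cdots S_{l-1}}\le\Gamma\Big(2e^{-42}+\sum_{l\ge2}2l^2e^{-10(l-1)}\Big)\le10^{-3}\Gamma .$$

*The first chain.* Suppose all $I_t$ hold and $\mathcal J$ fails. Then no $J_l$ holds. If the center at time $t$ is $u_t$, then $y_t\in A_t$, and $y_t\notin A_l$ for $l>t$. So the next center is $u_{t+1}$. By induction $y_T\in A_T$, which gives $P\ge(\frac12-10^{-3})\Gamma$.

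*The second chain.* Suppose $y'_T\in A_T$. Write $z_t$ for the centers of this chain and $\nu_t=\nu(y'_t)$, with $\nu_0=0$. Let $s$ be the last time with $z_s\ne u_s$, which exists because $z_1=0$. Then $y'_t\in A_t$ for all $t\ge s$, and $I_t$ holds for all $t>s$. There are two cases.

- If $\nu_{s-1}<2s$, then $z_s$ is $0$ or some $u_i$ with $i\le2s$ and $i\ne s$. So $J_s$ holds.
- Otherwise, let $t$ be the first time with $\nu_t\ge t+s$. Then $1\le t<s$, and $l=\nu_t$ exceeds $s$. Since $\nu_{t-1}+1<l$, the center $z_t$ is $0$ or some $u_i$ with $i<l$. So $J_l$ holds.

In both cases $\mathcal J$ holds. Hence $Q\le10^{-3}\Gamma$.

These bounds and $e^{-m}\le e^{-10}\Gamma$ contradict (6), which proves (9). Rearranging (9) gives $U\ge1200^{-4}m^{1/(2^T-1)}$. Take $U=1+\max_t\sigma_t^2$, which is at most $31V$ by (8). ∎

### A.3 Theorem 4.3: All Parameters

**Preliminaries.** The early iterations of the relay use half-spaces.

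**Lemma A.5.** *For a fixed $y$ and a uniform unit vector $u$,*
$$\Pr\big[|\langle u,y\rangle|<\tfrac12\big]\ge(1+32\|y\|^2/d)^{-1/2}.$$

*Proof.* Let $g(x)=\Pr[\sqrt d\,|Z|<x]$. It suffices to show $g(x)\ge(1+8/x^2)^{-1/2}$. For $x\ge2$, this follows from Chebyshev's bound $g(x)\ge1-x^{-2}$. Since $d\ge3$, the density of $|Z|$ is nonincreasing, so $g$ is concave. For $x\le2$ we therefore have $g(x)\ge3x/8\ge x/\sqrt8$, which is enough. ∎

**Main proof.** Keep $U$ and $M_k$ as above, and put $\Delta_j=\prod_{t\le j}(1+64\sigma_t^2)^{-1/2}$. We claim that some $k\in\{1,\dots,T\}$ satisfies, with $j=T-k$,
$$\Delta_j\,\frac{M_k}{U}\le c_0\,\varepsilon,\qquad c_0=112\cdot1200^2. \tag{10}$$

*Case $M_1\ge1200\sqrt U$.* Let $k\le T$ be the largest index with $M_k\ge1200\sqrt U$. Then $\zeta=M_k/(1200^2U)$ is less than $1$. This follows from $M_k=M_{k+1}^2$ if $k<T$, and from (9) if $k=T$.

Take the parameters of Lemma A.4 and independent uniform unit vectors $u_t$. Define
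$$K_t=\{y:\langle u_t,y\rangle\ge-\tfrac12\}\quad(t\le j),\qquad K_{j+i}=K(u_{j+i},\tau_i,w_i)\quad(1\le i\le k).$$
Consider the relay
$$y_t=B_{t-1}u_t+\xi_t,\qquad B_t=\mathbf 1\{y_t\in u_t+K_t\}.$$
The first chain has $B_0=1$, the second has $B_0=0$, and $E=u_T+K_T$.

Condition on the entire noise sequence $\xi$, and put
$$p_t=\Pr[\xi_t\in K_t\mid\xi],\qquad q_t=\Pr[\xi_t\in u_t+K_t\mid\xi]\le p_t .$$
Since $u_t$ is independent of $B_{t-1}$,
$$\Pr[B_t=1\mid\xi]=q_t+(p_t-q_t)\Pr[B_{t-1}=1\mid\xi]. \tag{11}$$
Hence $P-Q=\mathbb E\prod_t(p_t-q_t)$, and every factor is nonnegative.

On $\mathcal G$, Lemmas A.3 and A.4 show that the last $k$ factors have product at least
$$\Gamma\prod_i(1-r_i)\ge\tfrac12\Gamma(1-e^{-\zeta})\ge\Gamma\zeta/4 .$$
For the first $j$ factors, note that $\mathbb E[\|\xi_t\|^2\mid\mathcal G]\le2d\sigma_t^2$. Lemma A.5 and two applications of Jensen's inequality give
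$$\mathbb E\Big[\prod_{t\le j}(p_t-q_t)\,\Big|\,\mathcal G\Big]\ge\exp\Big(-\frac12\sum_{t\le j}\mathbb E\big[\log(1+32\|\xi_t\|^2/d)\mid\mathcal G\big]\Big)\ge\Delta_j .$$
Therefore $P-Q\ge\Delta_j\Gamma\zeta/8$.

For every noise sequence, (11) gives $\Pr[B_{j+1}=1\mid\xi]\le S_1$ and
$$\Pr[B_{j+i}=1\mid\xi]\le S_i\big(r_i+\Pr[B_{j+i-1}=1\mid\xi]\big).$$
It follows that
$$Q+e^{-m}\le\Gamma\Big(1+\sum_{i\ge2}\frac{r_i}{S_1\cdots S_{i-1}}+e^{-10}\Big)\le2\Gamma .$$
Now (6) yields $\Delta_j\zeta\le112\varepsilon$, which is (10).

*Case $M_1<1200\sqrt U$.* Use half-spaces at all $T$ iterations. The same calculation, without $\mathcal G$, gives $\Delta_T\le P-Q\le14\varepsilon$. Since $\Delta_T\ge\Delta_{T-1}(65U)^{-1/2}$ and $M_1/U<1200/\sqrt U$, inequality (10) holds with $k=1$.

*From (10) to the theorem.* Rewrite (10) as
$$m^{2^{-k}}/\varepsilon\le c_0\,\Delta_j^{-1}\,U^{1-2^{-k}}. \tag{12}$$
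First take $U=1+\max_t\sigma_t^2$, so that $\Delta_j^{-1}\le(64U)^{j/2}$. Since $\alpha_{j,k}\ge(j+1)/2$, (12) gives $W_{j,k}\le64c_0^2U$. This is the bound on the largest variance.

Now take $U=1+V$, with its corresponding pair $(j,k)$. Put $j'=\min\{j,\lceil64V\rceil\}$ and $v=1+V/(j'+1)$. Then
$$\Delta_j^{-2}\le(128v)^{j'},\qquad U\le(j'+1)v\le2^{j'}v .$$
The first inequality follows from AM–GM if $j'=j$, and from $\Delta_j^{-2}\le e^{64V}\le e^{j'}$ otherwise. Substituting in (12) gives $W_{j',k}\le512c_0^2\,v$. Finally, (8) gives $(j'+1)v\le65V+2\le125V$. The pair $(j',k)$ is admissible, so the bound on $V$ follows. ∎

### A.4 Theorem 4.4: Exact Constant

**Preliminaries.** Let $\ell=\log(1/\delta)$ and $N=2^T-1$. Let $V_0$ be the expression in the theorem without the factor $1+o(1)$. For positive $w_1,\dots,w_T$, weighted AM–GM and the identity $\sum_{i<T}i2^i=(T-2)N+T$ give
$$(2\varepsilon)^{2^T}\prod_t\Big(\frac{w_t^2}{8}\Big)^{2^{T-t}}\le\ell\,\Big(\frac{\sum_tw_t^2}{V_0}\Big)^N, \tag{13}$$
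with equality when $w_t^2\propto2^{-t}$.

**Main proof.** *Upper bound.* Fix $\eta>0$, and use Gaussians with $\sigma_t^2\propto2^{-t}$ and $V=(1+\eta)V_0$. In the notation of Section A.1, put
$$\bar L_T=\log(1+1/b)=(1+o(1))\ell,\qquad \bar L_{t-1}=\sqrt{8\bar L_t}\,/\sigma_t .$$
Lemma A.1 gives $L_t\le\bar L_t$. Also $\bar L_T=\bar L_0^{2^T}\prod_t(\sigma_t^2/8)^{2^{T-t}}$, so equality in (13) shows that eventually $\bar L_0\le2\varepsilon$.

Let $\bar{\mathcal A}$ set $x_1=\xi_1$ and then follow (1). Its first center is within distance $1$ of the first center of any run. By Lemma A.1, the two values of $\log(b+\Pr[x_T\in E])$ differ by at most $\bar L_0/2\le\varepsilon$. So the noise is valid.

*Lower bound.* Suppose that, along a subsequence, there are valid processes with $V\le(1-4\eta)V_0$ for a fixed $\eta\in(0,1/4)$. Fix $\beta>1$ with $\beta^2(1-\eta)<1$, and put $\kappa=1-e^{-(\beta-1)\varepsilon}$.

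We first choose the widths of the pencils. Let $s_t=\|\xi_t\|/\sqrt n$. For large $d$, Markov's inequality gives $\sum_ts_t^2\le(1-3\eta)V_0$ with probability at least $\eta/2$. On this event, round each $s_t^2$ up to a positive multiple of $\eta V_0/T$. There are at most $(T/\eta)^T$ outcomes. So some deterministic $w_t$ satisfy
$$w_t^2\ge\frac{\eta V_0}T,\qquad \sum_tw_t^2\le(1-2\eta)V_0,\qquad \Pr[s_t\le w_t\text{ for all }t]\ge\pi_0:=\frac\eta2\Big(\frac\eta T\Big)^T .$$

Split $(w_1,(1+\eta/4)w_1]$ into $\lceil2/(\kappa\pi_0)\rceil$ intervals whose endpoints have a common ratio $1+\zeta$. One of them contains $s_1$ with probability at most $\kappa\pi_0/2$. Replace $w_1$ by its left endpoint. Then $\sum_tw_t^2\le(1-\eta)V_0$, the event $\mathcal G=\{s_t\le w_t\text{ for all }t\}$ still has probability at least $\pi_0$, and
$$\Pr[w_1<s_1\le(1+\zeta)w_1]\le\kappa\pi_0/2 .$$
The constants $\kappa,\pi_0,\zeta$ do not depend on $\delta$ or $d$.

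Next define the thresholds by
$$\Lambda_0=2\varepsilon,\qquad \tau_t=\beta w_t\Lambda_{t-1}/2,\qquad \Lambda_t=\tau_t^2/2 .$$
By (13), $\Lambda_T\le(\beta^2(1-\eta))^N\ell=o(n)$. Every $w_t\to\infty$, so $\Lambda_t/\Lambda_{t-1}\to\infty$. Put $S_t=S(\tau_t)$, $r_t=S(\tau_t+2/w_t)/S_t$ and $\Gamma=\prod_tS_t$. By (7),
$$S_t\ge e^{-(1+o(1))\Lambda_t},\qquad r_t\le e^{-(\beta-o(1))\Lambda_{t-1}} .$$
It follows that $\delta=o(\Gamma)$, that $r_t=o(S_1\cdots S_{t-1})$ for $t\ge2$, and that eventually $e^{2\varepsilon}r_1\le1-\kappa$.

Use the relay of Section A.3 with $K_t=K(u_t,\tau_t,w_t)$ for every $t$, and with centers $(2B_{t-1}-1)u_t$. Now $q_t=\Pr[\xi_t\in2u_t+K_t\mid\xi]\le r_tS_t$, and (11) still holds. Expanding it gives
$$P-e^{2\varepsilon}Q\ge\mathbb E\Big[(p_1-e^{2\varepsilon}q_1)\prod_{t\ge2}p_t\Big]-o(\Gamma).$$
We bound the integrand in three ranges.

- If $s_1\le w_1$, then $p_1=S_1$. The integrand is nonnegative, and it is at least $\kappa\Gamma$ on $\mathcal G$.
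- If $w_1<s_1\le(1+\zeta)w_1$, it is at least $-\Gamma$.
- If $s_1>(1+\zeta)w_1$, the cylinder constraint and (3) give $q_1\le\Pr[Z^2\ge1-(1+\zeta)^{-2}]\le2e^{-\Omega(d)}=o(S_1)$. The integrand is at least $-o(\Gamma)$.

Hence $P-e^{2\varepsilon}Q\ge(\kappa\pi_0/2-o(1))\Gamma$. Since $\delta=o(\Gamma)$, this contradicts (5). ∎

### A.5 Corollary 4.5

*Part 1.* Combine Theorems 4.1 and 4.2 with $W_{0,T}\le\varepsilon^{-2}m^{1/(2^T-1)}$.

*Part 2.* Every pair satisfies
$$(j+1)W_{j,k}\ge(j+1)\,\varepsilon^{-2/(j+2)}\ge1+\log(1/\varepsilon).$$
Conversely, $j=\lceil\log(1/\varepsilon)\rceil$ and $k=\lceil\log_2\log_2m\rceil$ give $W_{j,k}\le(2/\varepsilon)^{2/(j+1)}\le e^2$. Apply Theorems 4.1 and 4.3.

*Part 3.* Theorem 4.2 gives $m^{1/(2^T-1)}=O(1)$, so $T\ge\log_2\log_2m-O(1)$.

For the converse, use independent noise of variance $\sigma^2$ at every iteration. By (4),
$$\frac{\sigma^2L_{t-1}}{16}\le\sqrt{\frac{\sigma^2\min\{L_t,d\}}{16}} .$$
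In the Gaussian case, omit $d$ and use $L_T\le2m$. After $\log_2\log_2m+O(1)$ backward steps we have $L_t\le32/\sigma^2$.

Let $\omega<1$ be the largest total variation distance between two translates of the noise by points of the unit ball. It is bounded away from $1$ uniformly in $d$. Indeed, Lemma A.1 applied to $F=e^{-L}+\mathbf 1_A$ shows that $\log(e^{-L}+\Pr[z+\xi\in A])$ varies by at most $4\sqrt{L+1}/\sigma$ over the ball. Taking $L$ large in terms of $\sigma$, a set of probability at least $1/2$ under one translate has probability bounded below under all of them.

Each further backward step multiplies $\sup F_t-\inf F_t$ by at most $\omega$ and does not decrease $\inf F_t$. Hence $e^{L_{t-1}}-1\le\omega(e^{L_t}-1)$, and $O(1)$ more steps give $L_0\le\varepsilon$. ∎
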